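# WHEN CAN NON-STATIONARY LINEAR BANDITS DO WITHOUT FORCED EXPLORATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, for every compact action set, the dynamic regret attainable in piecewise stationary linear bandits without forced exploration. We call a policy *unforced* if, like LinUCB, it has polylogarithmic cumulative squared regret in stationary environments. With $M$ segments and horizon $T$, the optimal regret of such policies is $\widetilde\Theta(T\,\Phi(\sqrt{M/T}))$, where $\Phi$ is an explicit modulus of the action set. One change detection algorithm attains this rate without knowing $M$, and with no assumption on the size, direction or spacing of the changes. On the Euclidean ball its regret is $\widetilde{\mathcal O}(d\sqrt{MT})$, which is optimal among all policies. The rate is $M^{1-1/p}T^{1/p}$ on the $\ell_p$ ball with $1<p<2$, and nearly linear on any fixed finite set. We also characterize the sets with $\Phi(\epsilon)=\mathcal O(\epsilon)$ by a Muckenhoupt $A_1$ condition on their curvature.

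***Index Terms*—** Change Detection, Linear Bandits, Forced Exploration, Minimax Regret, Convex Geometry

## 1. INTRODUCTION

A bandit learner observes only the rewards of the actions that it selects [1]. In a stationary environment, a good learner soon stops selecting bad actions. This becomes a risk when the environment can change, because an abandoned action may improve unnoticed.

Existing methods pay to avoid this risk. Forgetting-based methods discard old observations and learn again [2, 3]. Detection-based methods reserve a fraction of the rounds for forced exploration [4, 5]. Replay-based methods repeat earlier stages of learning at random times, and they achieve optimal regret without knowing the number of changes [6, 7, 8, 9]. In all three families, clearly bad actions are selected about $\sqrt T$ times or more even if nothing changes. For independent arms this cost is unavoidable [2]. It has been removed under the assumption that all arms change together [10, 11].

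In linear bandits the actions share one parameter. Meng and Wu [12] argue that this makes forced exploration unnecessary. Their linear bandits with change detection (LBCD) framework runs LinUCB [13], monitors the rewards it collects, and restarts on an alarm. Their analysis, however, assumes that each change moves the mean of every action by a fixed amount. It leaves open whether linearity itself can replace forced exploration. Two other results point in opposite directions. On curved action sets, low regret forces the expected design matrix to grow in every direction [14], although this says nothing about the short windows in which changes must be detected. On some action sets, protection against drift increases the stationary regret [15].

This paper answers the question for arbitrary changes and arbitrary action sets. First, we identify a geometric modulus that determines the best regret without forced exploration, and we prove upper and lower bounds that match up to logarithms. Second, we show that on round action sets, avoiding forced exploration costs only logarithmic factors. There our algorithm has the prior-free dynamic regret of [8], while in stationary environments it obeys LinUCB's bound on the number of bad actions, up to logarithms. To our knowledge, no earlier algorithm has both properties.

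## 2. PROBLEM FORMULATION AND LOWER BOUND

Let $d\ge2$. The action set $\mathcal A$ is compact, spans $\mathbb R^d$, and is scaled so that $\max_{a\in\mathcal A}\|a\|=1$. In round $t$ the learner selects $A_t\in\mathcal A$ and observes $X_t=\langle A_t,\theta_t\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians. The parameters $\theta_1,\dots,\theta_T$ lie in the Euclidean unit ball $\mathbb B$. They are fixed in advance and form at most $M\le T$ constant segments. Define
$$h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle,\qquad \Delta_\theta(a)=h(\theta)-\langle a,\theta\rangle,\qquad R(T)=\mathbb E\sum_{t=1}^T\Delta_{\theta_t}(A_t).$$
The support function $h$ is convex, positively homogeneous and 1-Lipschitz. We write $L=\log(5T)$.

We define the absence of forced exploration through behavior, so that the lower bound does not depend on how a policy is built.

**Definition 1.** A policy is *$\Lambda$-unforced* if $\mathbb E\sum_{t\le T}\Delta_\theta(A_t)^2\le\Lambda$ in every stationary environment $\theta_t\equiv\theta\in\mathbb B$. It is *unforced* if $\Lambda$ is polylogarithmic in $T$.

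Such a policy selects actions with gap at least $g$ at most $\Lambda/g^2$ times in expectation, for every $g$. This is a finite-horizon form of the uniform-PAC property [16]. The standard analysis of LinUCB gives $\Lambda=\mathcal O(d^2L^2)$ [13]. Hence LBCD is unforced with any detector that raises polylogarithmically many false alarms. In contrast, exploring a spanning set in a fraction $\alpha$ of the rounds gives $\Lambda=\Omega(\alpha T)$.

**Definition 2.** For $\epsilon>0$, the *blind-spot modulus* of $\mathcal A$ is
$$\Phi(\epsilon)=\sup\left\{\frac{h(\theta+\lambda v)-h(\theta)}{\lambda^2}\;:\;\lambda\ge1,\quad \theta,\ \theta+\lambda v\in\mathbb B,\quad h(\theta\pm v)\le h(\theta)+\epsilon\right\}.$$

To interpret it, introduce the norm
$$N_{\theta,\epsilon}(v)=\max_{a\in\mathcal A}\frac{|\langle a,v\rangle|}{\epsilon+\Delta_\theta(a)}.$$
The constraint $h(\theta\pm v)\le h(\theta)+\epsilon$ is equivalent to $N_{\theta,\epsilon}(v)\le1$. It says that nearly optimal actions barely respond to $v$. The numerator in Definition 2 is the reward missed per round after a change by $\lambda v$. The denominator accounts for the faster detection of a larger change.

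The modulus is nondecreasing and at most $2$. It also satisfies
$$\Phi(\epsilon)\ge\epsilon\quad(\epsilon\le1),\qquad \Phi(x\epsilon)\le x^2\Phi(\epsilon)\quad(x\ge1).\tag{1}$$
For the first inequality take $\theta=0$, $\lambda=1$ and $v=\epsilon a$, where $a$ is an action of norm one. For the second, replace $(v,\lambda)$ by $(v/x,x\lambda)$. The remaining proofs are in the appendices.

**Theorem 1.** *For every action set there is $c_{\mathcal A}>0$ with the following property. Let $3\le M\le T$ and $\Lambda\ge1$. Every $\Lambda$-unforced policy, even one that knows $M$, has*
$$R(T)\ge c_{\mathcal A}\max\left\{\sqrt{MT},\ \frac{T}{\Lambda}\,\Phi\big(\sqrt{M/T}\big)\right\}$$
*in some environment with at most $M$ segments.*

Definition 1 leaves a policy free to explore once it has seen evidence of any change. The proof must therefore hide all the changes simultaneously. It uses random signs, as in nonparametric testing [17], around a base parameter at which $h$ is touched from above by a paraboloid.

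## 3. PROPOSED ALGORITHM

Algorithm 1 keeps the LBCD structure of a learner, a detector and restarts, but replaces both subroutines. Set $\gamma=120dL$ and $\beta=2200d\gamma$.

For an interval $I$ of rounds, put $\|x\|_I^2=\sum_{t\in I}\langle A_t,x\rangle^2$. Let $\tilde\theta_I$ minimize $\sum_{t\in I}(X_t-\langle A_t,\theta\rangle)^2$ over $\mathbb B$, and let
$$\mathcal C_I=\{\theta\in\mathbb B:\|\theta-\tilde\theta_I\|_I^2\le\gamma\}.$$
The detector raises an alarm when these sets have no common point, a principle also used in [18].

The learner uses the Kiefer–Wolfowitz theorem [19]. Every compact spanning set $\mathcal Y\subset\mathbb R^d$ carries a distribution $\pi$, called an optimal design, such that $\max_{y\in\mathcal Y}\langle y,x\rangle^2\le d\,\mathbb E_{y\sim\pi}\langle y,x\rangle^2$ for all $x$. Rescaling actions by estimated gaps before computing a design is a known device; see [20].

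A *dyadic interval* is a set $\{j2^k+1,\dots,(j+1)2^k\}\subseteq\{1,\dots,T\}$ with $j,k\ge0$. All ties are broken measurably.

> **Algorithm 1** LBCD with random resolution (LBCD-RR)
>
> Initialize $\tau\leftarrow1$ and $\mathcal C\leftarrow\mathbb B$. For $t=1,\dots,T$:
>
> 1. For each dyadic interval $I$ starting at $t$, draw an independent uniform $U_I\in(0,1)$ and set $Z_I=\min\{2T,1/U_I\}$.
> 2. Set the age $n_t=t-\tau+1$, the multiplier $Z_t=\max_{I\ni t}Z_I$, and the resolution $\rho_t=\sqrt{\beta Z_t/n_t}$.
> 3. Let $\hat\theta_t$ be the point of least norm in $\mathcal C$. Draw $a$ from an optimal design for the vectors $a/(\rho_t+\Delta_{\hat\theta_t}(a))$, $a\in\mathcal A$.
> 4. With probability $\rho_t^2/(\rho_t+\Delta_{\hat\theta_t}(a))^2$, play $a$. Otherwise play an action that is optimal for $\hat\theta_t$.
> 5. Intersect $\mathcal C$ with $\mathcal C_{[s,t]}$ for all $\tau\le s\le t$.
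> 6. If $\mathcal C$ is empty, raise an alarm and set $\tau\leftarrow t+1$, $\mathcal C\leftarrow\mathbb B$.

Let $\mathbb E_t$ denote expectation conditional on everything before step 3 of round $t$. Steps 3 and 4 give, for all $x$,
$$\mathbb E_t\langle A_t,x\rangle^2\ge\frac{\rho_t^2}{d}N_{\hat\theta_t,\rho_t}(x)^2,\qquad \mathbb E_t\,\Delta_{\hat\theta_t}(A_t)^2\le\rho_t^2.\tag{2}$$

Random scheduling on dyadic intervals comes from [6, 7, 8]. The difference here is the amount. Up to logarithms and factors of $d$, those schedules spend $\sqrt T/g$ rounds at gap scale $g$. Ours spends $1/g^2$ rounds, which is the allowance of a stationary learner. The multipliers spread this allowance over the horizon, in stretches of every length.

## 4. REGRET BOUNDS OF THE ALGORITHM

The analysis works on the following event.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which every interval $I$ satisfies:*

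*(a) if $\theta_t=\theta$ throughout $I$, then $\theta\in\mathcal C_I$;*

*(b) $\sum_{t\in I}\mathbb E_t\langle A_t,x\rangle^2\le4\|x\|_I^2+\gamma$ for all $\|x\|\le2$.*

A *run* is a maximal interval of rounds with the same value of $\tau$. Its *core* is the run with its alarm round, if any, removed. By part (a), a run that ends in an alarm meets at least two segments. Hence there are at most $M-1$ alarms on $\mathcal E$.

### 4.1. Behavior Between Alarms

A run may contain many undetected changes. Even so, some $\bar\theta\in\mathbb B$ lies in $\mathcal C_I$ for every interval $I$ of its core. We call any such point a *witness*. The learner behaves as if the witness were the true parameter.

**Lemma 2.** *On $\mathcal E$, the following hold for every run and each of its witnesses $\bar\theta$.*

*(a) If $t$ is in the run and $\rho\ge\sqrt{\beta/n_t}$, then $N_{\bar\theta,\rho}(\hat\theta_t-\bar\theta)\le1/4$. Moreover, $\rho+\Delta_{\hat\theta_t}(a)$ and $\rho+\Delta_{\bar\theta}(a)$ are within a factor of two for every $a$.*

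*(b) If $I$ is an interval of the core on which $\theta_t=\theta$ and $\rho_t\ge\rho$, then $|I|\,\rho^2N_{\bar\theta,\rho}(\theta-\bar\theta)^2\le\beta$.*

### 4.2. Detection Delay and Regret

Put $\epsilon=\sqrt{\beta M/T}$. A *piece* is a nonempty intersection of a core with a segment. For a piece $P$ with parameter $\theta_P$, let $\bar\theta$ be the least-norm witness of its run, and define
$$\lambda_P=\max\{1,N_{\bar\theta,\epsilon}(\theta_P-\bar\theta)\}.$$
The next lemma bounds the total time spent on undetected changes, weighted by their squared visibility.

**Lemma 3.** *$\mathbb E\big[\mathbf 1_{\mathcal E}\sum_P|P|\lambda_P^2\big]\le CLT$ for an absolute constant $C$.*

If the resolution were always at least $\epsilon$, this would follow from Lemma 2(b). Keeping it there would require knowing $M$, and would multiply the squared regret by about $M$. In a run of length about $T$, our algorithm reaches this resolution in only about a $1/M$ fraction of the rounds. This suffices because substantial missed reward creates many chances of detection, and one success ends the run.

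**Theorem 2.** *There is an absolute constant $C$ such that LBCD-RR is $Cd^2L^4$-unforced. For every $M$ and every environment with at most $M$ segments, it satisfies*
$$R(T)\le CLT\,\Phi\big(\sqrt{\beta M/T}\big)+CdL^2\sqrt{MT}.$$

By (1), this bound is $\mathcal O(d^2L^2\,T\,\Phi(\sqrt{M/T}))$. Combining it with Theorem 1 gives the main result.

**Corollary 1.** *Fix any action set and any polylogarithmic $\Lambda\ge Cd^2L^4$. For $3\le M\le T$, the minimax regret of $\Lambda$-unforced policies is $\widetilde\Theta\big(T\,\Phi(\sqrt{M/T})\big)$. LBCD-RR attains it for all $M$ simultaneously.*

## 5. IMPACT OF THE ACTION SET

### 5.1. Standard action sets

**Theorem 3.** *For a fixed action set, the modulus on $(0,1]$ and the rate in Corollary 1 have the following orders.*

| Action set | $\Phi(\epsilon)$ | Regret, up to logarithms |
|---|---|---|
| Centered ellipsoid, or $\ell_p$ ball with $2\le p<\infty$ | $\epsilon$ | $\sqrt{MT}$ |
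| $\ell_p$ ball with $1<p<2$ | $\epsilon^{2-2/p}$ | $M^{1-1/p}T^{1/p}$ |
| Finite set or polytope | $1$ | $T$ |
| Origin not interior to $\operatorname{conv}\mathcal A$ | $1$ | $T$ |

*In the first row, $\Phi(\epsilon)\le C\epsilon$ for all $\epsilon>0$, with $C$ independent of $d$. If $\mathcal A$ is a $\xi$-net of the unit sphere, then $\Phi(\epsilon)\le\epsilon+2\xi^2$.*

In the first row, LBCD-RR has regret $\mathcal O(dL^2\sqrt{MT})$. On the Euclidean ball with $T\ge d^2M$, this matches the $\Omega(d\sqrt{MT})$ lower bound for unrestricted policies [1, 12] up to logarithms.

The third row is the linear counterpart of the lower bound in [2]. It shows that the assumption of [12] that every action moves cannot simply be dropped. The fourth row covers all features with an intercept coordinate, however round the other coordinates are. A fine net of the sphere has regret $\widetilde{\mathcal O}(d\sqrt{MT}+\xi^2T)$, so it behaves like the ball while $T/M\le d^2\xi^{-4}$.

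### 5.2. Action sets with linear modulus

The ratio between the rate in Corollary 1 and $\sqrt{MT}$ is $\Phi(\epsilon)/\epsilon$ at $\epsilon=\sqrt{M/T}$. We now determine when it stays bounded.

A *shadow* is the orthogonal projection of $\operatorname{conv}\mathcal A$ onto a two-dimensional subspace. Its *length measure* $\mu$ assigns to a set of directions the length of the boundary whose outer normals lie in that set. The density $w$ of $\mu$, when it exists, is the radius of curvature. It is an *$A_1$ weight* with constant $K$ [21] if
$$\frac{\mu(I)}{|I|}\le K\,\operatorname*{ess\,inf}_I w\qquad\text{for every arc }I.$$

**Theorem 4.** *The ratio $\Phi(\epsilon)/\epsilon$ is bounded if and only if the origin is interior to $\operatorname{conv}\mathcal A$ and the length measures of all shadows have $A_1$ densities with a common constant.*

A corner violates the condition because $w$ vanishes on an arc. A straight edge violates it because $\mu$ has an atom. Points of zero curvature can be allowed, as the $\ell_4$ ball shows.

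## 6. CONCLUSIONS

A shared parameter can replace forced exploration, and the modulus $\Phi$ measures how far it does so. On round sets around the origin, one algorithm combines the stationary behavior of LinUCB with optimal prior-free dynamic regret. On polytopes and on $\ell_p$ balls with $p<2$, every unforced policy loses a polynomial factor.

The general bounds match up to logarithms and constants that depend on the action set. They concern changes that are fixed in advance. The numerical constants are too large for practical use, and we do not claim that the rate is attained with LinUCB itself as the learner.

## 7. REFERENCES

[1] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[2] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *ALT*, 2011. Extended version: arXiv:0805.3415.

[3] W. C. Cheung, D. Simchi-Levi, and R. Zhu, "Learning to optimize under non-stationarity," in *AISTATS*, 2019.

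[4] L. Besson, E. Kaufmann, O.-A. Maillard, and J. Seznec, "Efficient change-point detection for tackling piecewise-stationary bandits," *JMLR*, vol. 23, 2022.

[5] A. Gerogiannis, Y.-H. Huang, S. Bose, and V. V. Veeravalli, "DAL: A practical prior-free black-box framework for piecewise stationary bandits," arXiv:2501.19401.

[6] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," in *COLT*, 2019.

[7] Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei, "A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free," in *COLT*, 2019.

[8] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *COLT*, 2021.

[9] K. Hong, Y. Li, and A. Tewari, "An optimization-based algorithm for non-stationary kernel bandits without prior knowledge," in *AISTATS*, 2023.

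[10] S. Mukherjee and O.-A. Maillard, "Distribution-dependent and time-uniform bounds for piecewise i.i.d. bandits," arXiv:1905.13159.

[11] J. Komiyama, E. Fouché, and J. Honda, "Finite-time analysis of globally nonstationary multi-armed bandits," arXiv:2107.11419.

[12] L. Meng and J. Wu, "Change detection methods for non-stationary stochastic linear bandits."

[13] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *NeurIPS*, 2011.

[14] D. Banerjee, A. Ghosh, S. Ray Chowdhury, and A. Gopalan, "Exploration in linear bandits with rich action sets and its implications for inference," arXiv:2207.11597.

[15] "The price of recovery in linear bandits under predictable drift," arXiv:2612.50364.

[16] C. Dann, T. Lattimore, and E. Brunskill, "Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning," in *NeurIPS*, 2017.

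[17] Y. Ingster and I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[18] S. Shekhar and A. Ramdas, "Reducing sequential change detection to sequential estimation," in *ICML*, 2024.

[19] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canadian Journal of Mathematics*, vol. 12, 1960.

[20] Y. Zhu, D. J. Foster, J. Langford, and P. Mineiro, "Contextual bandits with large action spaces: Made practical," in *ICML*, 2022.

[21] B. Muckenhoupt, "Weighted norm inequalities for the Hardy maximal function," *Transactions of the AMS*, vol. 165, 1972.

[22] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

## APPENDIX A. PROOF OF THEOREM 1

### A.1. A change that the best action does not see

**Lemma 4.** *There are $c_0,C_0>0$ depending on $\mathcal A$, with $c_0C_0\ge2$, such that the following holds whenever $\Phi(\epsilon)\ge C_0\epsilon$. There exist $\theta_0,\delta$ and $\nu\ge1$ with $\theta_0\pm\delta\in\mathbb B$ and*
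$$\langle a,\delta\rangle^2\le\nu^2\big(\epsilon\Delta_{\theta_0}(a)+\Delta_{\theta_0}(a)^2\big)\quad\text{for all }a,\qquad g:=h(\theta_0+\delta)-h(\theta_0)\ge c_0\nu^2\Phi(\epsilon).\tag{3}$$

*Proof.* The requirement $c_0C_0\ge2$ can be met at the end by increasing $C_0$.

Suppose first that the origin is not interior to $\operatorname{conv}\mathcal A$. Then $h$ is nonpositive at one unit vector and positive at another. Since $d\ge2$, some unit vector $e$ has $h(e)=0$. Since $\mathcal A$ spans, $h(-e)>0$. Take $\theta_0=e/3$, $\delta=-2e/3$ and $\nu=2$. Then $\langle a,\delta\rangle=2\Delta_{\theta_0}(a)$ and $g=h(-e)/3$. As $\Phi\le2$, this gives (3).

Suppose now that $\operatorname{conv}\mathcal A\supseteq r\mathbb B$ with $0<r\le1$, and take $C_0\ge32/r$. Choose $(\theta,v,\lambda)$ feasible in Definition 2 with
$$G:=h(\theta+\lambda v)-h(\theta)\ge\lambda^2\Phi(\epsilon)/2\ge16\lambda\epsilon/r.$$
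Let $(s_0,z_0)$ maximize $h(\theta+sv+\epsilon z)-4\epsilon(s^2+\|z\|^2)$ over $|s|\le1$ and $z\in\mathbb R^d$. On this domain, $h(\theta+sv+\epsilon z)\le h(\theta)+\epsilon(|s|+\|z\|)$. So the maximum exists, and comparison with $(0,0)$ gives $|s_0|,\|z_0\|\le1/2$.

Put $\theta_0=\theta+s_0v+\epsilon z_0$, $b=8\epsilon s_0$ and $a_0=8z_0$. Fix an action $a$ and write $\Delta=\Delta_{\theta_0}(a)$. Maximality gives, for $|s|\le1/2$ and all $z$,
$$\Delta\ge s(\langle a,v\rangle-b)+\epsilon\langle a-a_0,z\rangle-4\epsilon(s^2+\|z\|^2).$$

Taking $s=0$ and $z=(a-a_0)/8$ yields $\|a-a_0\|\le4\sqrt{\Delta/\epsilon}$. Thus $a_0$ is the unique optimal action for $\theta_0$. It is therefore a boundary point of $\operatorname{conv}\mathcal A$, and $\|a_0\|\ge r$.

Taking $z=0$ yields $|\langle a,v\rangle-b|\le\inf_{0<s\le1/2}(\Delta/s+4\epsilon s)\le4\sqrt{\epsilon\Delta+\Delta^2}$.

Define $\delta=(\lambda-s_0)(v-ba_0/\|a_0\|^2)$ and $\nu=30\lambda/r$. Since $|b|\le4\epsilon$,
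$$|\langle a,\delta\rangle|\le\frac{3\lambda}{2}\left(|\langle a,v\rangle-b|+\frac{|b|\,\|a-a_0\|}{r}\right)\le\nu\sqrt{\epsilon\Delta+\Delta^2}.$$
Also, $\theta_0+\delta$ is within $7\lambda\epsilon/r$ of $\theta+\lambda v$, and $h(\theta_0)\le h(\theta)+\epsilon$. Hence $h(\theta_0+\delta)-h(\theta_0)\ge G/2$.

Finally, $G\le2$ and $\|v\|\le2$ give $\|\theta_0\|\le3$, $\|\theta_0+\delta\|\le2$ and $\|\theta_0-\delta\|\le8$. Divide $\theta_0$ and $\delta$ by $8$. The first inequality in (3) is preserved, and $g\ge G/16\ge r^2\nu^2\Phi(\epsilon)/28800$. ∎

### A.2. The first term

This part is standard. Let $D$ be the diameter of $\mathcal A$, let $e$ be a unit vector along a diameter, and put $n=\lfloor T/M\rfloor$. On each of $M$ blocks of at least $n$ rounds, use the parameter $\pm e/(2\sqrt n)$ with an independent random sign.

The two possible gaps of any action sum to at least $D/(2\sqrt n)$. During the first $n$ rounds of a block, the two laws of the history have divergence at most $1/2$, and so total variation at most $1/2$. Each such round therefore costs at least $D/(8\sqrt n)$ on average. The total is at least $D\sqrt{MT}/12$.

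### A.3. The second term

Put $\epsilon=\sqrt{32\Lambda M/T}$. Since $\Phi$ is nondecreasing, it suffices to prove a bound of order $T\Phi(\epsilon)/\Lambda$. If $\Phi(\epsilon)<C_0\epsilon$, this follows from A.2. Otherwise apply Lemma 4. Then $1\ge\|\delta\|\ge g\ge2\nu\epsilon$.

**The prior.** Let $\ell=\lceil(\nu\epsilon)^{-2}\rceil$, so that $\ell\le2(\nu\epsilon)^{-2}\le T$. Form $n=\lfloor T/\ell\rfloor$ consecutive slots of length $\ell$. Then
$$n\ell\ge T/2,\qquad 8\nu^2\Lambda M\le n\le32\nu^2\Lambda M.$$
Put $p=10^{-4}/(\nu^2\Lambda)$. Give the slots independent labels $\sigma_j$, equal to $+1$ or $-1$ with probability $p/2$ each and to $0$ otherwise. The parameter is $\theta_0+\sigma_j\delta$ in slot $j$, and $\theta_0$ in any leftover rounds. Let $Q$ be the resulting law, and let $P_0$ be the law under the constant parameter $\theta_0$.

Write $x_t=\langle A_t,\delta\rangle$. With sums over slot $j$, define
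$$k_j=\sum x_t^2,\qquad W_j=\sum x_t(X_t-\langle A_t,\theta_0\rangle),\qquad y_j=\nu^2\sum\Delta_{\theta_0}(A_t)^2.$$
By (3) and Cauchy–Schwarz, $k_j\le\sqrt{2y_j}+y_j$. Hence $\min\{1,k_j\}^2\le6y_j$, and Definition 1 gives
$$\sum_j\mathbb E_0\min\{1,k_j\}^2\le6\nu^2\Lambda.\tag{4}$$

**The changes are jointly hidden.** The likelihood ratio of the observed history under $Q$ against $P_0$ is $\prod_j(1-p+pe^{-k_j/2}\cosh W_j)$.

Define $\tilde k_j$ and $\tilde W_j$ by stopping the sums just before the partial sum of $x_t^2$ would exceed $1$. This decision precedes the noise of round $t$, and $\tilde k_j\le\min\{1,k_j\}$. Under $P_0$ the increments are conditionally Gaussian. So $\tilde W_j^2-\tilde k_j$ and $\tilde W_j^4-6\tilde W_j^2\tilde k_j+3\tilde k_j^2$ are terminal values of mean-zero martingales. By Cauchy–Schwarz, the second gives $\mathbb E_0\tilde W_j^4\le36\,\mathbb E_0\tilde k_j^2$. We claim that
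$$\log\big(1-p+pe^{-k_j/2}\cosh W_j\big)\ge p\left(\frac{\tilde W_j^2-\tilde k_j}{2}-\frac{\tilde W_j^4}{4}-3\cdot\mathbf 1\{k_j>1\}\right).$$
If $k_j\le1$, this follows from concavity of the logarithm and $\log\cosh w\ge w^2/2-w^4/12$. If $k_j>1$, the left side is at least $-2p$ and the right side is at most $p(1/4-3)$.

Taking expectations and using (4) gives $\mathrm{KL}(P_0\|Q)\le72p\nu^2\Lambda$ for the observed history. By Pinsker's inequality, the total variation is at most $0.06$.

**Many changes cause regret.** Let $F_j=\{k_j\le1\}$. By (4) and $M\ge3$, the average of $P_0(F_j)$ over $j$ is at least $3/4$. So the average of $Q(F_j\mid\sigma_j=0)$ is at least $3/4-0.06-p\ge1/2$.

Up to the end of slot $j$, the likelihood ratio of $\sigma_j=1$ against $\sigma_j=0$ is $e^{W_j-k_j/2}$. Cauchy–Schwarz gives
$$Q(F_j\mid\sigma_j=0)^2\le Q(F_j\mid\sigma_j=1)\;\mathbb E_Q\big[\mathbf 1_{F_j}e^{-W_j+k_j/2}\mid\sigma_j=0\big]\le e\,Q(F_j\mid\sigma_j=1).$$
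Call slot $j$ *harmful* if $\sigma_j=1$ and $F_j$ occurs. By Jensen's inequality, the expected number of harmful slots is at least $np/(8e)\ge np/22$. Each of them costs at least $\sum(g-x_t)\ge g\ell-\sqrt\ell\ge g\ell/2$.

**The number of segments.** Let $m=\lfloor(M-1)/2\rfloor\ge M/4$, and let $B$ be the number of nonzero labels. Erase all nonzero labels after the first $m$. This leaves at most $M$ segments and does not affect play in the retained slots. The expected number of erased slots is
$$\mathbb E(B-m)_+\le\frac{\mathbb E[B(B-1)]}{m}\le\frac{(np)^2}{m}\le0.0128\,np.$$
So at least $np/32$ harmful slots remain in expectation. The average regret is at least $pTg/128$, which by (3) is at least $10^{-4}c_0T\Phi(\epsilon)/(128\Lambda)$. Some fixed sequence of labels attains this average. ∎

## APPENDIX B. PROOFS FOR SECTION 4

### B.1. Proof of Lemma 1

Put $u=3dL$, so that $\gamma=40u$. Take a $1/T$-net of $2\mathbb B$ with at most $(5T)^d$ points. For each net point $x'$ and interval $I$, each of the inequalities
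$$\sum_{t\in I}\eta_t\langle A_t,x'\rangle\le\tfrac18\|x'\|_I^2+4u,\qquad \sum_{t\in I}\mathbb E_t\langle A_t,x'\rangle^2\le2\|x'\|_I^2+8u$$
fails with probability at most $e^{-u}$. The first uses the Gaussian exponential martingale. The second uses $\mathbb E_te^{-Y}\le e^{-\mathbb E_tY/2}$ for $Y=\langle A_t,x'\rangle^2/4\in[0,1]$.

Let $\mathcal E$ be the event that all these inequalities hold and that $\max_t|\eta_t|\le\sqrt{2u}$. Its complement has probability at most $4T^2(5T)^de^{-u}\le T^{-2}$.

For (a), put $x=\tilde\theta_I-\theta$ and let $x'$ be its nearest net point. Then $\|x'\|_I^2\le2\|x\|_I^2+2$, and the least-squares property gives
$$\|x\|_I^2\le2\sum_{t\in I}\eta_t\langle A_t,x\rangle\le\tfrac12\|x\|_I^2+\tfrac12+8u+2\sqrt{2u}.$$
Hence $\|x\|_I^2\le\gamma$.

For (b), passing to the nearest net point changes each of the two seminorms by at most $1$. So the left side is at most $(\sqrt2\|x\|_I+\sqrt2+\sqrt{8u}+1)^2\le4\|x\|_I^2+32u+24$, and $32u+24\le\gamma$. ∎

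### B.2. Proof of Lemma 2

Note that $N_{\theta,\rho}(x)$ is nonincreasing in $\rho$, while $\rho N_{\theta,\rho}(x)$ is nondecreasing.

The first claim in (a) implies the second. Indeed, suppose that $|\langle a,\hat\theta_t-\bar\theta\rangle|\le(\rho+\Delta_{\bar\theta}(a))/4$ for all $a$. Then $|h(\hat\theta_t)-h(\bar\theta)|\le\rho/4$, and therefore $|\Delta_{\hat\theta_t}(a)-\Delta_{\bar\theta}(a)|\le(\rho+\Delta_{\bar\theta}(a))/2$.

Next, let $I$ be an interval of the core on which (a) holds and $\rho_t\ge\rho$. Let $\theta\in\mathcal C_I$. Since also $\bar\theta\in\mathcal C_I$, we have $\|\theta-\bar\theta\|_I^2\le4\gamma$. Combining (2), part (a) at resolution $\rho_t$, monotonicity and Lemma 1(b) gives
$$\frac{|I|\rho^2}{4d}N_{\bar\theta,\rho}(\theta-\bar\theta)^2\le17\gamma.\tag{5}$$

We prove (a) by induction on the age $n=n_t$. It suffices to treat $\rho=\sqrt{\beta/n}$. For $n=1$ the norm is at most $2/\sqrt\beta\le1/4$. For $n\ge2$, apply (5) to the $n-1$ earlier rounds of the run, with $\theta=\hat\theta_t$. The squared norm is then at most $136d\gamma/\beta\le1/16$.

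Part (b) follows from (5) and Lemma 1(a). ∎

### B.3. Proof of Lemma 3

Put $H=T/M$, so that $\epsilon^2=\beta/H$. Each round belongs to at most $J=1+\log_2T$ dyadic intervals, and there are at most $2T$ such intervals.

Let $\hat\lambda_s=N_{\hat\theta_s,\epsilon}(\theta_s-\hat\theta_s)$. Call a dyadic interval $I$ with first round $s$ a *trial* if it lies in one segment and
$$|I|\le H<n_s,\qquad |I|\hat\lambda_s^2\ge16H.$$
This property is determined before $Z_I$ is drawn.

Let $\bar\theta$ be the least-norm witness of the run containing $s$, and put $\bar\lambda_s=N_{\bar\theta,\epsilon}(\theta_s-\bar\theta)$. On $\mathcal E$, if $n_s>H$, Lemma 2(a) gives
$$\tfrac12\big(\bar\lambda_s-\tfrac14\big)\le\hat\lambda_s\le2\big(\bar\lambda_s+\tfrac14\big).\tag{6}$$

**There are few trials.** For a trial $I$, put $z_I=2n_s/H\in[1,2T]$. Call the trial *active* if $Z_I\ge z_I$. This has conditional probability $1/z_I$. Hence the number $S$ of trials satisfies
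$$\mathbb ES=\mathbb E\sum_{I\text{ active}}z_I.$$

On $\mathcal E$, every active trial contains the alarm that ends the run containing $s$. Suppose otherwise. Then $I$ lies in the core and all its ages are at most $2n_s$, so $\rho_t\ge\epsilon$ on $I$. Lemma 2(b) gives $|I|\bar\lambda_s^2\le H$. But a trial has $\hat\lambda_s\ge4$, so (6) gives $\bar\lambda_s>\hat\lambda_s/4$ and thus $|I|\bar\lambda_s^2>H$. This is a contradiction.

A run of length $n$ is therefore charged by at most $J$ active trials, each with $z_I\le2n/H$. So the sum is at most $2JM$ on $\mathcal E$. It is always at most $4T^2$. Hence $\mathbb ES\le2JM+4$.

**Long delays create trials.** Work on $\mathcal E$, where there are at most $2M$ pieces. Pieces with $\lambda_P\le32$ contribute at most $1024T$ in total. Consider a piece with $\lambda_P>32$.

Its rounds of age at most $H$ form an interval on which $\rho_t\ge\epsilon$. By Lemma 2(b), they number at most $H/\lambda_P^2$.

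For its remaining rounds, note that $\lambda_P^2\le4/\epsilon^2\le H$. So there is a power of two $\ell\ge1$ with $256H\le\ell\lambda_P^2<512H$, and it satisfies $\ell\le H$. By (6), $\hat\lambda_s\ge\lambda_P/4$ in these rounds. Every dyadic interval of length $\ell$ among them is therefore a trial. If there are $S_P$ such intervals, these rounds number at most $\ell(S_P+2)$.

Thus $|P|\lambda_P^2\le H+512H(S_P+2)$. Summing over pieces and using $\sum_PS_P\le S$ and $HM=T$ proves the lemma. ∎

### B.4. Proof of Theorem 2

We have $\mathbb EZ_t\le J(1+\log 2T)=\mathcal O(L^2)$.

**The policy is unforced.** Let $\theta_t\equiv\theta$. On $\mathcal E$ there is no alarm, $n_t=t$, and $\theta$ is a witness. Lemma 2(a) gives
$$\mathbf 1_{\mathcal E}\,\Delta_\theta(A_t)^2\le8\cdot\mathbf 1\{n_t=t\}\big(\rho_t^2+\Delta_{\hat\theta_t}(A_t)^2\big).$$
By (2), the expected cumulative squared regret is at most $16\beta\sum_t\mathbb EZ_t/t+4/T=\mathcal O(d^2L^4)$.

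**The regret bound.** The complement of $\mathcal E$ contributes at most $2/T$. On $\mathcal E$, the alarm rounds contribute at most $2M$. In any other round $t$, belonging to a piece $P$, write
$$\Delta_{\theta_P}(A_t)=\big[h(\theta_P)-h(\bar\theta)\big]+\Delta_{\bar\theta}(A_t)+\langle A_t,\bar\theta-\theta_P\rangle.$$

For the first term, apply Definition 2 with $v=(\theta_P-\bar\theta)/\lambda_P$. The term is at most $\lambda_P^2\Phi(\epsilon)$. By Lemma 3, its expected total is $\mathcal O(LT\Phi(\epsilon))$.

The second term is at most $2(\rho_t+\Delta_{\hat\theta_t}(A_t))$ by Lemma 2(a). By (2) and Cauchy–Schwarz, its expected total is at most
$$4\,\mathbb E\sum_t\rho_t\le4\left(\beta\;\mathbb E\sum_t\frac1{n_t}\;\mathbb E\sum_tZ_t\right)^{1/2}=\mathcal O(dL^2\sqrt{MT}).$$
Here we used that $\sum_t1/n_t$ is at most $M(1+\log T)$ on $\mathcal E$, and at most $T$ always.

For the third term, both $\theta_P$ and $\bar\theta$ lie in $\mathcal C_P$. Its total is therefore at most $\sum_P\sqrt{4\gamma|P|}\le\sqrt{8\gamma MT}$. ∎

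## APPENDIX C. PROOFS FOR SECTION 5

### C.1. Proof of Theorem 3

For the upper bounds, let $(\theta,v,\lambda)$ be feasible in Definition 2 and put $x=h(\theta)$.

**Ellipsoids.** Here $h$ is the norm of an inner product $(\cdot,\cdot)$. The constraint gives $2|(\theta,v)|+h(v)^2\le2x\epsilon+\epsilon^2$. Hence
$$h(\theta+\lambda v)^2\le x^2+\lambda^2(2x\epsilon+\epsilon^2)\le(x+\lambda^2\epsilon)^2,$$
and $\Phi(\epsilon)\le\epsilon$.

**Nets.** We have $(1-\xi^2/2)\|\cdot\|\le h\le\|\cdot\|$ and $\|\theta\pm v\|\le3$. So $\|\theta\pm v\|\le\|\theta\|+\epsilon+3\xi^2/2$. The previous calculation gives $h(\theta+\lambda v)\le x+\lambda^2(\epsilon+2\xi^2)$.

**$\ell_p$ balls.** Let $q=p/(p-1)$ and $k=\max\{2,q\}$. We show that
$$h(\theta+\lambda v)-h(\theta)\le C_q\lambda^k\epsilon.\tag{7}$$
The argument does not use the constraint $\theta,\theta+\lambda v\in\mathbb B$, so we may rescale and take $h=\|\cdot\|_q$.

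Let $\psi(s,t)=|s+t|^q-|s|^q-q|s|^{q-1}\operatorname{sgn}(s)\,t$. By homogeneity and Taylor's theorem, $\psi(s,t)$ is comparable to $t^2(|s|+|t|)^{q-2}$, with constants depending only on $q$. Hence $0\le\psi(s,\lambda t)\le C_q\lambda^k\psi(s,t)$.

Put $E=(x+\epsilon)^q-x^q$. Expanding $\|\theta\pm v\|_q^q\le x^q+E$ shows that the linear term in $v$ has absolute value at most $E$, and that $\sum_i\psi(\theta_i,v_i)\le2E$. After enlarging $C_q$, we obtain
$$\|\theta+\lambda v\|_q^q\le x^q+C_q\lambda^kE\le(x+C_q\lambda^k\epsilon)^q,$$
where the last step uses convexity. This proves (7).

For $p\ge2$, (7) gives $\Phi(\epsilon)\le C_q\epsilon$, and (1) gives the matching lower bound. For $p<2$ it gives
$$\Phi(\epsilon)\le\sup_{\lambda\ge1}\lambda^{-2}\min\{2,C_q\lambda^q\epsilon\}=\mathcal O(\epsilon^{2/q}).$$
The choice $\theta=e_1/2$, $v=\epsilon^{1/q}e_2/2$ and $\lambda=\epsilon^{-1/q}$ attains this order.

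**Finite sets and polytopes.** Take linearly independent vertices $a$ and $b$, and a parameter $\theta$ for which $a$ is uniquely optimal. Choose $v\perp a$ with $\langle b,v\rangle>0$, small enough that $h(\theta\pm v)=h(\theta)$. For large $\lambda$ we have $h(\theta+\lambda v)>h(\theta)$. Scaling $\theta$ and $v$ down gives a positive lower bound on $\Phi$ that does not depend on $\epsilon$.

**Origin not interior.** Take $e$ as in the proof of Lemma 4. The triple $(\theta,v,\lambda)=(e,-e,2)$ gives $\Phi(\epsilon)\ge h(-e)/4>0$. ∎

### C.2. Proof of Theorem 4

By Theorem 3, a bounded ratio requires the origin to be interior. So assume that $h\ge r\|\cdot\|$ with $0<r\le1$. Constants below may depend on $r$ and on the constant in the condition being assumed.

By homogeneity, $\Phi(\epsilon)/\epsilon$ is bounded if and only if, for all $\theta$, $v$ and $\lambda\ge1$,
$$h(\theta+\lambda v)-h(\theta)\le C\lambda^2\omega,\qquad\text{where }\ \omega=\max_\pm h(\theta\pm v)-h(\theta).\tag{8}$$

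**Reduction to one variable.** Take orthonormal vectors $e,e'$ and an action $a$ that is optimal for $e$. Put $b=\langle a,e'\rangle/h(e)$ and $u=e'-be$. Then $\langle a,u\rangle=0$ and $|b|\le1/r$. The function $D(x)=h(x)-\langle a,x\rangle$ is nonnegative, convex and positively homogeneous, and $D(e)=0$. Define $f(s)=D(e+su)+D(e-su)$. We claim that (8) is equivalent to
$$f(\lambda s)\le C'\lambda^2f(s)\qquad(s>0,\ \lambda\ge1),\tag{9}$$
uniformly in $e$, $e'$ and $a$.

Since $D(e\pm su)=h(e\pm su)-h(e)$, (8) implies (9). Conversely, (8) is immediate when $\theta=0$. Otherwise scale so that $\theta=e$, and choose $e'$ so that $v=su+ye$ with $s\ge0$. From $|\langle a,v\rangle|\le\omega$ we get $|y|\le\omega/r$. Hence $f(s)\le2(1+1/r)\omega$ and $h(e+\lambda v)-h(e)\le f(\lambda s)+\lambda\omega/r$. So (9) implies (8).

**Comparison with the length measure.** Consider the shadow on the plane spanned by $e$ and $e'$. Let $\varphi$ be the angle of $e$, and put $m(s)=\mu([\varphi-s,\varphi+s])$. Viewing $h$ as a function of the angle, we have $\mu=h''+h$ in the sense of distributions [22]. Integration by parts gives
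$$g(s):=D(e+se')+D(e-se')=\int(s\cos\alpha-|\sin\alpha|)_+\,\mu(\varphi+d\alpha).$$
So $\frac s3m(s/2)\le g(s)\le s\,m(s)$ for $s\le1$.

For $s\le r/2$, write $e\pm su=(1\mp sb)e\pm se'$, where $1\mp sb\in[1/2,3/2]$. Both $D(e+se')$ and $D(e-se')$ are nondecreasing in $s\ge0$. Homogeneity therefore gives $\frac12g(2s/3)\le f(s)\le\frac32g(2s)$, and so
$$\tfrac s9\,m(s/3)\le f(s)\le3s\,m(2s)\qquad(s\le r/2).\tag{10}$$

**Necessity.** Assume (9), and let $w$ be the density of the absolutely continuous part of $\mu$. For $s\le t\le r/2$, (9) and (10) give $m(t/3)/t\le27C'm(2s)/s$. As $s\to0$, the right side tends to $108C'w(\varphi)$ for almost every $\varphi$.

Thus every arc with $|I|\le r/6$ satisfies $\mu(I)/|I|\le324C'w$ almost everywhere on $I$. Integrating over $I$ gives $\mu(I)\le324C'\int_Iw$, so $\mu$ is absolutely continuous. This is the $A_1$ condition on short arcs.

It follows that two arcs of length $r/6$ that overlap in at least half their length have comparable measures. A chain of $\mathcal O(1/r)$ such arcs covers the circle. Hence the condition extends to all arcs.

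**Sufficiency.** The $A_1$ condition gives $m(t)/t\le K\,m(s)/s$ for $s\le t\le\pi$. Together with (10), this proves (9) when $\lambda s\le r/2$.

The total mass of $\mu$ is the perimeter of the shadow, which is at least $2\pi r$. Hence $m(s)\ge2rs/K$ for $s\le\pi$. By (10) and the convexity of $f$, we get $f(s)\ge c\min\{s,s^2\}$ for all $s>0$. When $\lambda s>r/2$, the Lipschitz property of $h$ then gives
$$f(\lambda s)\le2\|u\|\lambda s\le C\min\{\lambda s,(\lambda s)^2\}\le(C/c)\,\lambda^2f(s).$$
This proves (9) in all cases. ∎
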